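# Max-Weight Routing at Critical Load with Adversarial Multicommodity Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-Weight algorithms, also called backpressure algorithms, send packets along the largest differences of queue lengths. When an adversary controls both the traffic and the links, they are known to keep queues bounded below critical load. At critical load, boundedness was known for single-commodity routing and for fixed traffic in a fixed network. In this paper, we prove that Max-Weight is stable at critical load for any number of commodities in arbitrary dynamic networks with bounded link rates. If some offline schedule keeps all $N$ queues below $B$, then Max-Weight keeps them below $O(N2^N(B+1))$ for all time. We also show that an exponential factor is unavoidable for every online algorithm, even with two commodities. The upper bound adapts a convex body that Zheng and Lamperski used to analyze constrained Langevin algorithms.

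## 1 Introduction

Max-Weight was introduced for stochastic networks in [21], and closely related balancing rules were developed for multicommodity flow in [8]. It needs no knowledge of arrival rates or routes, which makes it a natural choice when the network changes unpredictably. Adversarial queueing theory [10] models such changes by letting an adversary choose the input, subject to the existence of a good offline schedule. The load is *subcritical* if that schedule leaves a fixed fraction of the capacity unused, and *critical* if it may need all of it. An algorithm is *stable* if its queues stay bounded.

**Related Work.** Stability of balancing rules for subcritical adversarial traffic in static networks was proved in [1]. Critical load was treated in [7] for dynamic networks with a single destination. Another proof, which also covers a load balancing problem with two commodities, appears in [6].

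Andrews, Jung and Stolyar [3] proved two multicommodity results. Max-Weight is stable for adversarial traffic in dynamic networks at subcritical load, and for fixed traffic in fixed networks at critical load. The first result was extended to networks with interference in [17]. The fluctuation bounds of [20] compare Max-Weight in a fixed network with a fluid model that has a constant arrival rate. For arbitrary inputs without spare capacity, the bounds for Max-Weight obtained from quadratic potentials [16, 19] grow polynomially with the time horizon.

These works leave open whether Max-Weight is stable for adversarial multicommodity traffic at critical load. To our knowledge, this has remained unresolved even for static networks.

Other algorithms are known to be stable at critical load in static networks [12] and in single-hop systems with finitely many rates [4]. An exponential lower bound specific to Max-Weight is given in [5].

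Our method comes from the theory of reflected processes. Dupuis and Ishii [11] proved Lipschitz continuity of polyhedral Skorokhod maps using a convex body with suitably flat faces; see also [15]. Zheng and Lamperski [22] made this body explicit as an intersection of cylinders whose radii are graded by rank. Section 4 also discusses a connection with the perceptron cycling theorem [9].

**Contributions.** We prove that Max-Weight is stable at critical load for adversarial multicommodity traffic in dynamic networks. On every input, its peak queue length is within a fixed factor of the offline optimum, up to an additive constant. The result allows real link rates, thresholds and inexact queue information. It extends to weights that are any positive power of the queue lengths, and to interference with finitely many rate vectors.

We also prove an exponential lower bound for all online algorithms, including centralized and randomized ones. For any fixed number $k\ge2$ of commodities on $n$ nodes, the best possible factor is therefore $2^{\Theta(n)}$, and Max-Weight achieves a factor of this form.

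The upper bound uses the cylinder body of [22] as a Lyapunov function for the difference between online and offline queues. We grade the radii by lattice covolume as well as rank, which reduces the resulting constant from $2^{O(N^2)}$ to $O(N2^N)$.

## 2 Problem Setup

### 2.1 Notation and terminology

The Euclidean norm is $\|\cdot\|$ and the $\ell^p$ norm is $\|\cdot\|_p$. For a fixed exponent $\alpha>0$, define $\varphi:\mathbb R^N\to\mathbb R^N$ by
$$\varphi(x)_i=\operatorname{sign}(x_i)|x_i|^\alpha .$$
Standard Max-Weight has $\alpha=1$, so that $\varphi(x)=x$.

### 2.2 Dynamic networks

There are $n$ nodes and $k$ commodities. Commodity $c$ has destination $o_c$, and each node $u\ne o_c$ keeps a queue $(u,c)$. The number of queues is $N=k(n-1)$. Let $\mathbf 1_{u,c}\in\mathbb R^N$ be the corresponding unit vector, and set $\mathbf 1_{o_c,c}=0$.

An edge is an ordered pair $e=(u,w)$ of distinct nodes. Its *options* are the commodities $c$ with $o_c\neq u$, together with the idle option $0$. Set
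$$b_{e,c}=\mathbf 1_{u,c}-\mathbf 1_{w,c},\qquad b_{e,0}=0 .$$

In slot $t$, the adversary presents injections $a_t\in\mathbb R_+^N$ and a finite nonempty set $\mathcal R_t$ of rate vectors. A rate vector $\kappa$ assigns a rate $\kappa(e)\ge0$ to each edge, with rate zero for absent links. The network has *no interference* if every $\mathcal R_t$ is a singleton.

A *schedule* chooses in each slot a vector $\kappa\in\mathcal R_t$ and flows $f_{e,c}\ge0$ with $\sum_c f_{e,c}=\kappa(e)$. The sum includes the idle option. The queues evolve by
$$q_{t+1}=q_t-\sum_{e,c}f_{e,c}b_{e,c}+a_t,\qquad q_0=0. \tag{1}$$
The schedule is *feasible* if no queue sends more than it holds. An *online algorithm* produces a feasible schedule without knowledge of later slots.

### 2.3 The Max-Weight algorithm

Fix a tolerance $\gamma\ge0$. In slot $t$, the algorithm has an estimate $\tilde q_t$ with $\|\tilde q_t-q_t\|_\infty\le\gamma$. It takes the following steps, breaking ties arbitrarily.

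1. On each edge, choose an option $c(e)$ that maximizes $b_{e,c}^\top\varphi(\tilde q_t)$.
2. Choose $\kappa\in\mathcal R_t$ to maximize $\sum_e\kappa(e)\,b_{e,c(e)}^\top\varphi(\tilde q_t)$.
3. Send a feasible amount $f_e\in[0,\kappa(e)]$ of $c(e)$ on each edge. The amount must equal $\kappa(e)$ whenever $b_{e,c(e)}^\top q_t>\gamma$.

Suppose the rates in each slot sum to at most $\Delta$. Then step 3 can always be carried out if $\gamma\ge\Delta$. Classical backpressure, which sends as much as it can, is covered by $\gamma=\Delta$. The variant that sends at most half of the queue difference is covered by $\gamma=2\Delta$.

### 2.4 Assumptions

Let $T\le\infty$ be the horizon. We make two assumptions.

**(A1)** Every $\kappa\in\mathcal R_t$ satisfies $\sum_e\kappa(e)\le\Delta$.

**(A2)** Some schedule has queues $q_t^*$ with $\|q_t^*\|_\infty\le B$ for all $t\le T$.

The schedule in (A2) is called the *reference schedule*. It may depend on the whole input and use all of the capacity. It need not be feasible, so $q_t^*$ may have negative entries. Assumption (A2), for some $B$, is necessary for any algorithm to be stable.

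For example, split time into windows of $\omega$ slots. Suppose the traffic injected in each window can be routed as a multicommodity flow within the total edge capacities of that window. Spread the flow on each edge over the window in proportion to its rates. Then $q_t^*$ returns to zero at the end of each window. A window carries at most $\omega\Delta$ units of flow, and hence at most $\omega\Delta$ units of injections. Thus (A2) holds with $B=2\omega\Delta$, and window-constrained adversaries at critical load are covered.

## 3 Main results

### 3.1 Bounds on the queue lengths

Our main result is the following.

**Theorem 1.** *Assume (A1) and (A2), with no interference and $\alpha=1$. Then for all $t\le T$, the queues of Max-Weight satisfy*
$$\|q_t\|_\infty\le 13\,N2^N(B+\Delta+\gamma).$$
*In particular, Max-Weight is stable at critical load for any number of commodities.*

The next theorem covers other weights and interference, with a constant that is not explicit.

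**Theorem 2.** *Assume (A1) and (A2), and let $\alpha>0$. Suppose either that there is no interference, or that all $\mathcal R_t$ lie in one finite set $\mathcal R$. There is a constant $C$, depending only on $n$, $k$, $\alpha$ and, in the second case, $\mathcal R$, such that Max-Weight satisfies*
$$\|q_t\|_\infty\le C(B+\Delta+\gamma)\qquad\text{for all }t\le T.$$

No online algorithm can remove the exponential factor from Theorem 1.

**Theorem 3.** *Let $m\ge1$ be an integer, let $n=15m+3$, and let $B\ge20n$ be a multiple of $4$. There is a random input on $n$ nodes, with two commodities, no interference and $\Delta=1$, with the following properties.*

1. *Every realization has a feasible integral schedule whose queues never exceed $B$.*
2. *For every online algorithm, possibly randomized, some queue exceeds $2^mB/(800n)$ with probability at least $1/2$.*

The distribution of the input does not depend on the algorithm. Adding unused nodes and commodities gives a factor $2^{\Omega(n)}$ for all large $n$ and all $k\ge2$.

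### 3.2 An auxiliary process for stability analysis

We study the difference between the Max-Weight queues and the reference queues:
$$z_t=q_t-q_t^*.$$
The injections cancel in this difference, so its increments come only from disagreements between the two schedules.

Call a vector $v$ *$E$-descending at $x$* if
$$v^\top\varphi(x')\le0\quad\text{for some }x'\text{ with }\|x'-x\|\le E.$$
Let $\mathcal V$ be a finite set of nonzero vectors. A sequence $(z_t)_{t\le T}$ is *$(\mathcal V,E,D)$-descending* if $z_0=0$ and, for every $t<T$:

- $z_{t+1}-z_t$ is a nonnegative combination of vectors of $\mathcal V$ that are $E$-descending at $z_t$;
- $\|z_{t+1}-z_t\|\le D$.

The following lemma is proved in Appendix B.

**Lemma 4.** *Assume (A1) and (A2), and let $\alpha>0$.*

1. *Without interference, $(z_t)$ is $(\mathcal V,2(B+\gamma),2\Delta)$-descending, where $\mathcal V$ consists of the nonzero vectors $b_{e,c}-b_{e,c'}$.*
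2. *If all $\mathcal R_t$ lie in a finite set $\mathcal R$, then $(z_t)$ is $(\mathcal V,\sqrt N(B+\gamma),3\Delta)$-descending for a finite set $\mathcal V$ determined by $\mathcal R$ and the vectors $b_{e,c}$.*

For $\alpha=1$, the usual quadratic potential shows that $\|z_t\|^2$ increases by at most a constant in each slot. This gives only $\|z_t\|=O(\sqrt t)$. Theorem 6 in Section 4 gives instead
$$\|z_t\|_\infty\le K(E+D),$$
where $K$ depends only on $\mathcal V$ and $\alpha$.

**Proof of Theorems 1 and 2.** We have $\|q_t\|_\infty\le B+\|z_t\|_\infty$, so Theorem 2 follows from Lemma 4 and Theorem 6.

In the setting of Theorem 1, the vectors of $\mathcal V$ are integral and have norm at most $2$. Theorem 6 then gives $K\le6N2^N$. Hence
$$\|q_t\|_\infty\le B+12N2^N(B+\gamma+\Delta),$$
which implies the stated bound. ∎

### 3.3 Proof of the lower bound

The adversary assigns a price to each queue and arranges that the offline schedule always makes the most valuable move. The online algorithm then cannot reduce the value of its excess backlog. The prices follow a random walk, and the offline schedule gains at each step because it knows the next price in advance.

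There are two commodities, with distinct destinations $o_1,o_2$. The other nodes and their queues are called *interior*. The only non-interior queues are $(o_1,2)$ and $(o_2,1)$. An *elementary slot* either injects one packet and offers no edge, or offers one edge at rate $1$ and injects nothing.

Given prices $y\in\mathbb R^N$, an option on $e$ is *$y$-maximal* if it maximizes $b_{e,c}^\top y$. A schedule is *$y$-greedy* if it gives each offered edge entirely to a $y$-maximal option. If $q^*$ follows a $y$-greedy schedule and $q$ follows any schedule on the same elementary slots, then (1) shows that
$$y^\top(q_t-q_t^*)\ \text{ is nondecreasing in }t. \tag{2}$$

Set $M=2^m$ and $\ell=B/4\ge5n$. Let $q^\circ$ equal $2\ell$ on the interior queues and zero on the other two. The next lemma is proved in Appendix C.

**Lemma 5.** *There are prices $y(s)\in[0,M^2]^N$, for $s=0,\dots,M$, which equal $M^2$ on the non-interior queues and have the following property. For each $0<s<M$, there is $h(s)\in\{-1,0,1\}^N$, supported on at most $m+1$ interior queues, such that:*

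1. $\|y(s+1)-2y(s)+y(s-1)\|_1\le20m$.
2. $(y(s+\sigma)-y(s))^\top h(s)=\sigma M$ *for $\sigma=\pm1$.*
3. *There is a finite sequence $I(s)$ of elementary slots on which, for each $\sigma=\pm1$, some feasible $y(s)$-greedy schedule leads from $q^\circ$ to $q^\circ-\sigma\ell h(s)$ and keeps all queues in $[0,4\ell]$.*

The sequence $I(s)$ is the same for both signs $\sigma$.

We also need a way to shift the offline queues. Let $g$ be an integer vector supported on the interior queues. An *adjustment by $g$* injects $g_{u,c}$ packets into each queue with $g_{u,c}>0$. For each queue with $g_{u,c}<0$, it offers the edge $(u,o_c)$ exactly $|g_{u,c}|$ times, and the offline schedule uses it to deliver commodity $c$.

These deliveries are $y(s)$-greedy for every $s$. Indeed, their value is $y(s)_{u,c}\ge0$, while the other commodity would enter a queue of the largest price $M^2$.

**Proof of Theorem 3.** The input begins with an adjustment by $q^\circ$. Let $\sigma_0,\sigma_1,\dots$ be independent uniform signs, and set
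$$s_0=M/2,\qquad s_{j+1}=s_j+\sigma_j,\qquad \tau=\min\{j:s_j\in\{0,M\}\}.$$
For $j<\tau$, phase $j$ consists of $I(s_j)$ followed by an adjustment by $\sigma_j\ell h(s_j)$. The offline schedule moves to $q^\circ-\sigma_j\ell h(s_j)$ during $I(s_j)$ and returns to $q^\circ$ during the adjustment. This proves the first claim.

Let $Y_j=y(s_j)^\top(q-q^\circ)$, where $q$ is the online queue vector after $j$ complete phases. Then $Y_0=0$. Let $\hat q_j$ be the online queue vector at the end of $I(s_j)$. Apply (2) with $y(s_j)$ during $I(s_j)$ and with $y(s_{j+1})$ during the adjustment. This gives
$$
\begin{aligned}
Y_{j+1}-Y_j&\ge\big(y(s_{j+1})-y(s_j)\big)^\top\big(\hat q_j-q^\circ+\sigma_j\ell h(s_j)\big)\\
&=\big(y(s_{j+1})-y(s_j)\big)^\top(\hat q_j-q^\circ)+\ell M .
\end{aligned}\tag{3}
$$

Set $R=\ell M/(200n)=2^mB/(800n)$. If $R<2\ell$, the initial injections already prove the second claim. So assume $R\ge2\ell$.

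Call phase $j$ *good* if $j<\tau$ and no online queue has exceeded $R$ by the end of $I(s_j)$. The good phases form an initial segment $0,\dots,\nu-1$, where $\nu\le\tau$.

The sign $\sigma_j$ is independent of the history up to the end of $I(s_j)$, including the algorithm's random choices. That history determines $\hat q_j$ and whether phase $j$ is good. In a good phase, $\|\hat q_j-q^\circ\|_\infty\le R$. By part 1 of Lemma 5, the right side of (3) then has conditional expectation at least
$$\ell M-10mR\ge199nR.$$
These terms are bounded and $\mathbb E[\tau]<\infty$. Summing over the good phases therefore gives
$$\mathbb E[Y_\nu]\ge199nR\,\mathbb E[\nu].$$

Before the adjustment in the last good phase, the online algorithm holds at most $2nR$ packets. The adjustment injects at most $\ell(m+1)\le nR$ more. Thus $Y_\nu\le3nRM^2$, and this also holds if $\nu=0$. It follows that $\mathbb E[\nu]\le3M^2/199$.

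Markov's inequality and Kolmogorov's maximal inequality now give
$$\mathbb P\Big(\nu>\frac{M^2}{16}\Big)\le\frac{48}{199}<\frac14,\qquad 
\mathbb P\Big(\tau\le\frac{M^2}{16}\Big)\le\frac{M^2/16}{(M/2)^2}=\frac14 .$$
So $\nu<\tau$ with probability at least $1/2$. On this event, phase $\nu$ is played and is not good, which means that some queue exceeds $R$. ∎

## 4 Quantitative bounds on descending sequences

This section states the geometric result behind the upper bounds. Its proof is in Appendix A.

**Theorem 6.** *Let $\alpha>0$, and let $\mathcal V\subset\mathbb R^N\setminus\{0\}$ be a finite set of rank $d\ge1$. There is a constant $K=K(\mathcal V,\alpha)$ such that every $(\mathcal V,E,D)$-descending sequence satisfies*
$$\|z_t\|_{1+\alpha}\le K(E+D)\qquad\text{for all }t\le T.$$
*If $\alpha=1$, $\mathcal V\subset\mathbb Z^N$, and $\|v\|\le\rho$ for all $v\in\mathcal V$, then one can take*
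$$K=6d\rho^d.$$

For $\alpha=1$, the existence of some bound is essentially the perceptron cycling theorem [9]. Related results include the condition-number bounds of [2] and Meshulam's theorem on products of projections [18]. The cycling theorem was applied to another greedy update, herding, in [13]. The additional features needed here are the explicit constant and the extension to $\alpha\ne1$.

The constant in [22] is controlled by the smallest nonzero distance from a normalized vector of $\mathcal V$ to the span of some of the others. It charges this worst case once for each of the $d$ ranks, which gives $\rho^{O(d^2)}$ for integer vectors. Along a chain of subspaces, however, the distances are bounded below by ratios of lattice covolumes. These ratios telescope, which leads to $\rho^d$.

The dependence on $\rho$ and $d$ is close to optimal. For an integer $L\ge1$, take $v_1=\mathbf 1_1$ and $v_i=\mathbf 1_i-L\mathbf 1_{i-1}$ for $2\le i\le d$, so that $\rho^2=1+L^2$. Starting from zero, add any $v_i$ with $v_i^\top z\le0$ for as long as one exists. The iterates are distinct integer points, so Theorem 6 forces the process to stop. At that point, the last coordinate is at least $L^{d-1}$.

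## 5 Limitations

The upper and lower bounds have different exponential bases. When $k$ grows with $n$, they leave a gap between $2^{\Omega(n)}$ and $2^{O(nk)}$. The lower bound uses directed links and very long phases, so it does not rule out better bounds for adversaries constrained on short windows.

The constant in Theorem 2 is obtained by compactness when $\alpha\neq1$. With interference, we assume finitely many rate vectors. Some restriction of this kind is necessary, since infinite rate sets can make every online algorithm unstable at critical load [4]. Finally, our bounds concern queue lengths and do not bound the delay of individual packets.

## 6 Conclusions and future work

We proved that Max-Weight is stable for adversarial multicommodity traffic in dynamic networks with no spare capacity. Its peak queue length is within an exponential factor of the offline optimum, and every online algorithm must lose such a factor. The upper bound replaces the quadratic potential by a norm taken from the analysis of polyhedral Skorokhod problems. Remaining questions include the optimal dependence on the number of commodities and stability for weights that are not powers, such as logarithms.

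## A Results on descending sequences

### A.1 The cylinder norm

Set $p=1+\alpha$, so that $\varphi$ is the gradient of $\|x\|_p^p/p$. A *flat* is a subspace spanned by a subset of $\mathcal V$, including $\{0\}$.

For a flat $W$, let $\pi_W(x)$ be the point of $x+W$ with the smallest $\ell^p$ norm. It is unique by strict convexity. It is also the only point of $x+W$ whose image under $\varphi$ is orthogonal to $W$. The function $x\mapsto\|\pi_W(x)\|_p$ is the distance to $W$, and hence a seminorm.

Given radii $r_W\in(0,1)$, define
$$V(x)=\max_W\frac{\|\pi_W(x)\|_p}{r_W}.$$
The flat $\{0\}$ gives $V(x)\ge\|x\|_p$, so $V$ is a norm. For $p=2$, its unit ball is an intersection of cylinders of the kind used in [11, 22]. A flat attaining the maximum is called *active* at $x$.

**Lemma 7.** *There are radii $r_W\in(0,1)$ and a number $\eta>0$ with the following property. If $V(x)=1$, $W$ is active at $x$, $v\in\mathcal V$, and $\|x'-x\|<\eta$, then*
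$$v^\top\varphi(x')\le0\quad\Longrightarrow\quad v^\top\varphi(\pi_W(x))\le0. \tag{4}$$
*In the integer case of Theorem 6, one can take $\eta=1/(6d\rho^d)$.*

### A.2 Proof of Theorem 6

Set $K=1/\eta$. We show by induction that $V(z_t)\le K(E+D)$. This holds at $t=0$.

Let $g=z_{t+1}-z_t$, and let $x$ be a point of the segment $[z_t,z_{t+1}]$ with $V(x)>K(E+D)$. The vector $g$ is a nonnegative combination of vectors of $\mathcal V$ that are $(E+D)$-descending at $x$. Both $\pi_W$ and $\varphi$ are positively homogeneous, and $(E+D)/V(x)<\eta$. Applying Lemma 7 at $x/V(x)$ to each of these vectors gives
$$g^\top\varphi(\pi_W(x))\le0\qquad\text{for every active }W.$$
For such $W$, we have $\pi_W(x)\neq0$. As $\theta\downarrow0$,
$$
\begin{aligned}
\|\pi_W(x+\theta g)\|_p&\le\|\pi_W(x)+\theta g\|_p\\
&=\|\pi_W(x)\|_p+\theta\,\frac{g^\top\varphi(\pi_W(x))}{\|\pi_W(x)\|_p^\alpha}+o(\theta).
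\end{aligned}
$$
Inactive flats remain inactive for small $\theta$. So the right derivative of $V$ along the segment is nonpositive wherever $V>K(E+D)$. Since $V$ is convex and $V(z_t)\le K(E+D)$, it follows that $V(z_{t+1})\le K(E+D)$. ∎

### A.3 Proof of Lemma 7

If $v\in W$, then $v^\top\varphi(\pi_W(x))=0$ and (4) holds. So we only consider $v\notin W$, and write $W'=W+\mathbb Rv$. When $V(x)=1$ and $W$ is active,
$$\|x\|_p\le1,\qquad\|\pi_W(x)\|_p=r_W,\qquad\|\pi_{W'}(x)\|_p\le r_{W'}. \tag{5}$$

**The integer case with $\alpha=1$.** The estimate follows the calculation in [22], with a different choice of radii.

Let $\det W$ be the covolume of the lattice $W\cap\mathbb Z^N$ in $W$, with $\det\{0\}=1$. Its square is the Gram determinant of independent integer vectors, so $\det W\ge1$. Define
$$\lambda=1+\frac1d,\qquad \epsilon_W=\frac{(\lambda\rho)^{\dim W-d}}{2\det W}\le\frac12,\qquad r_W=\sqrt{1-\epsilon_W^2}.$$

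Here $\pi_W$ and $\pi_{W'}$ are the orthogonal projections $P$ and $P'$ onto $W^\perp$ and $W'^\perp$. Put $u=v/\|v\|$ and $\delta=\|Pu\|\in(0,1]$.

The lattice $(W\cap\mathbb Z^N)+\mathbb Zv$ has covolume $\|Pv\|\det W$ and is a full-rank sublattice of $W'\cap\mathbb Z^N$. Hence $\det W'\le\rho\delta\det W$, which gives
$$\delta\,\epsilon_{W'}\ge\lambda\,\epsilon_W. \tag{6}$$
Every flat is reached from $\{0\}$ by adding vectors of $\mathcal V$ one at a time. Since $\lambda^d<3$, (6) also gives
$$\epsilon_W\ge\epsilon_{\{0\}}\ge\frac1{6\rho^d}. \tag{7}$$

The subspace $W^\perp$ is the orthogonal sum of $W'^\perp$ and the line through $Pu$. By (5) and (6),
$$(u^\top Px)^2=\delta^2\big(\|Px\|^2-\|P'x\|^2\big)\ge\delta^2(\epsilon_{W'}^2-\epsilon_W^2)\ge(\lambda^2-\delta^2)\epsilon_W^2 .$$
Also, (5) gives $\|x-Px\|\le\epsilon_W$, so
$$|u^\top(x-Px)|\le\sqrt{1-\delta^2}\,\epsilon_W .$$

Suppose that $u^\top Px>0$. Combining the last two bounds with (7) yields
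$$
\begin{aligned}
u^\top x&\ge\Big(\sqrt{\lambda^2-\delta^2}-\sqrt{1-\delta^2}\Big)\epsilon_W\\
&=\frac{(\lambda^2-1)\,\epsilon_W}{\sqrt{\lambda^2-\delta^2}+\sqrt{1-\delta^2}}
\ \ge\ (\lambda-1)\epsilon_W\ \ge\ \frac1{6d\rho^d}.
\end{aligned}
$$
Thus $u^\top x'>0$ whenever $\|x'-x\|<1/(6d\rho^d)$. This is the contrapositive of (4).

**The general case.** We take $r_W=\varrho_{\dim W}$ and choose these numbers in decreasing order of dimension, starting with $\varrho_d=1/2$.

Suppose that $\varrho_{j+1}<1$ has been chosen. We claim that there are $\varrho_j\in(\varrho_{j+1},1)$ and $\eta_j>0$ such that
$$\big(v^\top\varphi(x')\big)\big(v^\top\varphi(\pi_W(x))\big)>0 \tag{8}$$
whenever $\dim W=j$, $v\in\mathcal V\setminus W$, (5) holds, and $\|x'-x\|<\eta_j$.

If the claim fails, there is a sequence of counterexamples $(x_i,x_i')$ along which the candidate radius tends to $1$ and $\|x_i'-x_i\|\to0$. Passing to a subsequence, we may assume that $W$ and $v$ are fixed, that $x_i\to x$, and that $\pi_W(x_i)\to\bar x$.

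The $\ell^p$ distance from $x$ to $W$ is $1$. Both $x$ and $\bar x$ lie in $x+W$ and have norm at most $1$. Uniqueness of the minimizer gives $x=\bar x=\pi_W(x)$, so $\varphi(x)$ is orthogonal to $W$.

The failure of (8) gives $(v^\top\varphi(x))^2\le0$ in the limit. So $\varphi(x)$ is orthogonal to $W'$ as well. Then $\|\pi_{W'}(x)\|_p=\|x\|_p=1$, whereas (5) gives $\|\pi_{W'}(x)\|_p\le\varrho_{j+1}<1$. This contradiction proves the claim.

Taking $\eta=\min_{j<d}\eta_j$ gives (4). ∎

## B Proof of Lemma 4

Fix a slot $t<T$. Let $\kappa$, $c(e)$ and $f_e$ be the choices of Max-Weight, and let $\kappa^*$ and $f^*_{e,c}$ be those of the reference schedule. Set
$$\mu=\sum_e\kappa(e)b_{e,c(e)},\qquad\mu^*=\sum_{e,c}f^*_{e,c}b_{e,c}.$$
By (1),
$$z_{t+1}-z_t=(\mu^*-\mu)+\sum_e\big(\kappa(e)-f_e\big)b_{e,c(e)}. \tag{9}$$

We use the following observation. Suppose that $v$ has at most $j$ nonzero entries, and that $v^\top\varphi(q')\le0$ for some $q'$ with $\|q'-q_t\|_\infty\le\gamma$. Then $v$ is $\sqrt j(B+\gamma)$-descending at $z_t$. To see this, let $x'$ agree with $q'$ on the support of $v$ and with $z_t$ elsewhere, and use $\|q_t-z_t\|_\infty\le B$.

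**Unused service.** Consider a nonzero term of the sum in (9), with $e=(u,w)$. Step 3 of the algorithm gives $b_{e,c(e)}^\top q_t\le\gamma$. So $q'=q_t-\gamma\mathbf 1_{u,c(e)}$ satisfies $b_{e,c(e)}^\top q'\le0$. The map $\varphi$ applies the same increasing function to each coordinate and fixes zero. Hence $b_{e,c(e)}^\top\varphi(q')\le0$, and the observation applies to $b_{e,c(e)}=b_{e,c(e)}-b_{e,0}$.

**No interference.** Here $\kappa^*=\kappa$, so
$$\mu^*-\mu=\sum_{e,c}f^*_{e,c}\big(b_{e,c}-b_{e,c(e)}\big).$$
Each difference has at most four nonzero entries. By step 1, its inner product with $\varphi(\tilde q_t)$ is nonpositive. It is therefore $2(B+\gamma)$-descending at $z_t$.

The contribution of edge $e$ to (9) is a difference of two points of $\kappa(e)\operatorname{conv}\{b_{e,c}\}_c$. This set has diameter at most $2\kappa(e)$. Hence $\|z_{t+1}-z_t\|\le2\Delta$, which proves part 1.

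**Finite rate sets.** Call a vector *pure* if it has the form $\sum_e\kappa'(e)b_{e,c'(e)}$, with $\kappa'\in\mathcal R$ and one option $c'(e)$ on each edge. Let $\mathcal V$ consist of the nonzero differences of pure vectors and the nonzero vectors $b_{e,c}$.

The vector $\mu$ is pure, and $\mu^*$ is a convex combination of pure vectors $\mu'$ with rate vector $\kappa^*\in\mathcal R_t$. Steps 1 and 2 give $(\mu'-\mu)^\top\varphi(\tilde q_t)\le0$ for each of them. The observation applies with $j=N$.

Finally, the service vector of each schedule has norm at most $\sqrt2\Delta$, so $\|z_{t+1}-z_t\|\le3\Delta$. This proves part 2. ∎

## C Proof of Lemma 5

The construction encodes additions in the prices of two commodities. The use of two-commodity flow to encode linear equations goes back to Itai [14].

### C.1 The prices

Each interior node has a pair of prices, one for each commodity. One node $u_0$ has prices $(0,0)$. An *adder with inputs $(\xi,\zeta)$* consists of three nodes with prices
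$$(\xi+\zeta,\ \xi),\qquad(\xi,\ \xi),\qquad(\zeta,\ 0).$$
Its *output queue* is the commodity-1 queue of the first node.

For $0\le s\le M$, let $x_i=\lfloor s/2^i\rfloor$ and $\beta_i=x_i-2x_{i+1}\in\{0,1\}$. We use four families of adders.

| Family | Inputs | Range |
|---|---|---|
| (a) | $(2^j,\ 2^j)$ | $0\le j<2m$ |
| (b) | $(x_{i+1},\ x_{i+1})$ | $0\le i<m$ |
| (c) | $(2x_{i+1},\ \beta_i)$ | $0\le i<m$ |
| (d) | $(2^js,\ 2^js)$ | $0\le j<m$ |

These $5m$ adders, the node $u_0$ and the two destinations make up the $n=15m+3$ nodes. Give the two non-interior queues the price $M^2$. This defines $y(s)\in[0,M^2]^N$.

Outside families (b) and (c), all prices are affine in $s$. These two families contain $2m$ adders, each with at most five nonconstant prices. Each such price has the form $x_i$, $2x_i$ or $\beta_i$, so its second difference in $s$ is at most $2$ in absolute value. This proves part 1.

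Let $g_\star$ be the unit vector of the last output queue in family (d), whose price is $Ms$. For $1\le j\le2m$, let $g_j$ be the unit vector of the output queue in family (a) whose price is $2^j$. For $0<s<M$, set
$$h(s)=g_\star-\sum_{i=0}^{m-1}\beta_i\,g_{m+i}.$$
The prices in family (a) do not depend on $s$, so part 2 follows.

### C.2 Ties between options

Fix $0<s<M$ and write $y=y(s)$. For distinct interior nodes $u,w$, define the following *tie vectors*, keeping one of each pair $\pm v$:

- **(Z)** $\mathbf 1_{u,c}$, if $y_{u,c}=0$.
- **(T)** $\mathbf 1_{u,c}-\mathbf 1_{w,c}$, if $y_{u,c}=y_{w,c}$.
- **(S)** $(\mathbf 1_{u,1}-\mathbf 1_{u,2})-(\mathbf 1_{w,1}-\mathbf 1_{w,2})$, if $y_{u,1}-y_{u,2}=y_{w,1}-y_{w,2}$.

Each queue lies in the support of at most $2n$ tie vectors.

Every tie vector equals $b_{e,c}-b_{e,c'}$ for two $y$-maximal options on a single edge. For (Z), use the edge $(u,o_c)$ and the options $c$ and $0$. For (T), orient the edge between $u$ and $w$ so that the other commodity has a nonpositive price drop, and use the options $c$ and $0$. For (S), the two commodities have the same price drop, and we orient the edge to make it nonnegative.

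Let $\Lambda$ be the group of integer combinations of tie vectors. We claim that $h(s)\in\Lambda$.

By (T), all interior commodity-1 queues with the same price $\xi$ have congruent unit vectors modulo $\Lambda$. Denote their common class by $[\xi]$. By (Z), both unit vectors at $u_0$ are congruent to zero, so $[0]=0$.

Consider an adder with inputs $(\xi,\zeta)$ and nodes $u,u',u''$, in the order listed above. Applying (S) to $u',u_0$ shows that $\mathbf 1_{u',2}$ has class $[\xi]$. By (T), so does $\mathbf 1_{u,2}$. By (Z), $\mathbf 1_{u'',2}$ has class zero. Applying (S) to $u,u''$ now gives
$$[\xi+\zeta]=[\xi]+[\zeta].$$

Family (a) therefore gives $[2^j]=2^j[1]$. Families (b) and (c) give $[x_i]=2[x_{i+1}]+\beta_i[1]$. Since $x_m=0$ and $x_0=s$, it follows that $[s]=s[1]$. Family (d) then gives $[Ms]=Ms[1]$. So the class of $h(s)$ is
$$\Big(Ms-\sum_{i=0}^{m-1}\beta_i2^{m+i}\Big)[1]=0,$$
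which proves the claim.

### C.3 The input sequence

For a tie vector $v=b_{e,c}-b_{e,c'}$, a *round for $v$* offers the edge $e$ twice and then makes an adjustment by $b_{e,c}+b_{e,c'}$. This vector is supported on interior queues.

By using the options $(c,c)$, $(c,c')$ or $(c',c')$, a $y$-greedy schedule changes its queues over the round by $-v$, $0$ or $v$, respectively. The slots are the same in all three cases. During the round, no queue differs from its starting value by more than $2$.

Write $h(s)=\sum_j n_jv_j$ with integers $n_j$ and distinct tie vectors $v_j$. Set $L=\ell\max_j|n_j|$. The sequence $I(s)$ consists of $L$ sweeps, each containing one round for every $v_j$.

Given $\sigma=\pm1$, the offline schedule chooses its options so that after sweep $i$ its queue vector is
$$q^\circ-\sigma\sum_j\Big\lfloor\frac{i\ell n_j}{L}\Big\rfloor v_j .$$
This is possible because each coefficient changes by $-1$, $0$ or $1$ from one sweep to the next. After sweep $L$, the queue vector is $q^\circ-\sigma\ell h(s)$.

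At the start of each round of sweep $i$, the coefficient of every $v_j$ is within $2$ of $-\sigma i\ell n_j/L$. Each queue lies in the support of at most $2n$ tie vectors. So throughout the sweep, every queue is within $4n+2\le\ell$ of its value in
$$q^\circ-\sigma\frac iL\,\ell h(s).$$
The interior entries of this vector lie in $[\ell,3\ell]$. Hence the interior queues stay in $[0,4\ell]$, while the other two queues stay empty.

An elementary slot never both injects and moves a packet, so nonnegativity of the queues implies feasibility. This proves part 3. ∎
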